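\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\DeclareMathOperator{\HUC}{HUC}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\gC}{\mathcal C}
\newcommand{\gI}{\mathcal I}
\newcommand{\gT}{\mathcal T}
\newcommand{\gU}{\mathcal U}
\newcommand{\gX}{\mathcal X}
\newcommand{\gY}{\mathcal Y}
\newcommand{\bD}{\boldsymbol\Delta}
\newcommand{\bR}{\boldsymbol R}
\newcommand{\Ll}{\mathcal L_{\log}}

\title{Simpler Proofs for Hierarchical Utility Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
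Hierarchical Utility Calibration (HUC), introduced by Futami, Huang, and
Takeuchi, audits a multiclass predictor at the internal nodes of a label tree.
Their main theorem writes the utility residual as a sum of node contributions.
We prove it by expanding one product and counting each node as a child and as a
parent, with no paths and no case distinction. We also give a different proof of
their finite-sample theorem. A single second-moment recursion replaces the ghost
sample, the random signs, the sorting of the data, and Doob's inequality, and it
lowers the constant $16$ to $9$. A condensed proof of their guarantee for
HUC-Boost completes the three theorems of their main text, each under its
original hypotheses.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A user who acts on a probabilistic prediction needs the utility it promises to
match, on average, the utility that is obtained. Utility Calibration
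\citep{Hegazy} tests this on every interval of predicted utility. When the labels
are the leaves of a tree, however, mistakes at different branchings can offset
one another and pass the test.

\citet{FHT}, henceforth FHT, address this with an exact decomposition of the
utility residual over the internal nodes (their Theorem~3.1). This is their
main theorem, and HUC is defined from its terms. They go on to show that HUC can
be estimated at rate $n^{-1/2}$ (their Theorem~3.4) and reduced by a boosting
algorithm (their Theorem~3.5).

Their proofs of the first two results begin by putting objects in order: the
nodes on the path to the observed label in one case, the observed scores in the
other. We show that neither ordering is needed. No lemma of FHT is assumed, and
the only substantial result we quote without proof is McDiarmid's inequality,
which they also use. This note contains the following.
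\begin{enumerate}
\item \textbf{The decomposition by counting.} One identity, valid at every
internal node for every label, is summed over the tree
(Theorem~\ref{thm:decomp}).
\item \textbf{Estimation without symmetrization.} We bound the mean uniform error
by squaring a one-step recursion and deleting one observation from the cross term
(Lemma~\ref{lem:max} and Theorem~\ref{thm:sample}).
\item \textbf{HUC-Boost from one inequality.} For completeness, we condense the
argument of FHT for loss decrease and termination (Theorem~\ref{thm:boost}).
\end{enumerate}

\section{Preliminaries and a Four-Leaf Example}
\label{sec:prelim}

\subsection{Label Trees and Utilities}

Let $\gT$ be a finite rooted tree with node set $V$, root $\rho$, leaf set
$\gY=\{1,\dots,K\}$, and internal nodes $V^\circ=V\setminus\gY$. Write $\gY_a$
for the set of leaves at or below $a$, and $v_1,\dots,v_{d_v}$ for the children
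of $v\in V^\circ$, where $d_v\ge1$. A \emph{utility} is a measurable map
$u:\Delta^{K-1}\times\gY\to[-1,1]$, where $\Delta^{K-1}$ is the probability
simplex. Its predicted mean is $\mu_u(p):=\sum_zp_zu(p,z)$.

For $p\in\Delta^{K-1}$ with positive coordinates and $y\in\gY$, put
\[
J_a(y):=\one\{y\in\gY_a\},\qquad
\pi_a(p):=\sum_{z\in\gY_a}p_z,\qquad
\mu_{u,a}(p):=\frac1{\pi_a(p)}\sum_{z\in\gY_a}p_zu(p,z).
\]
Thus $\mu_{u,\rho}(p)=\mu_u(p)$ and $\mu_{u,y}(p)=u(p,y)$. The branch
probabilities are $q_{v,j}(p):=\pi_{v_j}(p)/\pi_v(p)$. The utility contrast and
the branch residual at $v$ are the vectors
\[
\bD_{u,v}(p):=\bigl(\mu_{u,v_j}(p)-\mu_{u,v}(p)\bigr)_{j=1}^{d_v},\qquad
\bR_v(p,y):=\bigl(J_{v_j}(y)-J_v(y)q_{v,j}(p)\bigr)_{j=1}^{d_v}.
\]
Their inner product is the \emph{contribution} of $v$.

\subsection{Counting on a Four-Leaf Tree}

Give node $a$ the value $g_a:=J_a(y)\mu_{u,a}(p)$. As we shall see, the
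contribution of a node is the total value of its children minus its own value.
Suppose that the root has children $v_L$ and $v_R$, with leaves $y_1,y_2$ below
$v_L$ and $y_3,y_4$ below $v_R$. The three contributions add up to
\[
(g_{v_L}+g_{v_R}-g_\rho)+(g_{y_1}+g_{y_2}-g_{v_L})+(g_{y_3}+g_{y_4}-g_{v_R})
=\sum_{i=1}^4g_{y_i}-g_\rho=u(p,y)-\mu_u(p).
\]
The first equality holds for arbitrary numbers $g_a$, so the position of $y$
plays no part in the cancellation.

\section{The Three Theorems}
\label{sec:main}

\subsection{Decomposition and Estimation on General Trees}

\begin{theorem}[Utility-error decomposition; FHT, Theorem 3.1]
\label{thm:decomp}
Let $u$ be a utility, let $p\in\Delta^{K-1}$ have positive coordinates, and let
$y\in\gY$. Then
\[
u(p,y)-\mu_u(p)=\sum_{v\in V^\circ}\langle\bD_{u,v}(p),\bR_v(p,y)\rangle .
\]
\end{theorem}

The count above works on any tree. Every node except the root is added once, as a
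child, and every node except the leaves is subtracted once, as a parent. What
remains is the leaves minus the root. Appendix~\ref{app:decomp} gives the proof.

Now let $(X,Y)$ be a random pair in $\gX\times\gY$, and let $f:\gX\to\Delta^{K-1}$
be a predictor whose output $P:=f(X)$ has positive coordinates almost surely. Let
$\gC$ be a class of measurable weights $c:\gX\to[-1,1]$, let $\gU$ be a class of
utilities, and let $\gI$ consist of all intervals in $[-1,1]$, including the empty
one. Write $\mathcal V_{\gT}(u):=\{v\in V^\circ:\bD_{u,v}\not\equiv\boldsymbol0\}$.

\begin{definition}[HUC; FHT, Definition 3.2]
With the convention that an empty supremum is zero, set
\begin{align*}
\Gamma_{c,u,I,v}(f)&:=\E\bigl[c(X)\one\{\mu_u(P)\in I\}
 \langle\bD_{u,v}(P),\bR_v(P,Y)\rangle\bigr],\\
\HUC(f;\gC,\gU)&:=\sup_{c\in\gC,\,u\in\gU,\,I\in\gI,\,v\in\mathcal V_{\gT}(u)}
 |\Gamma_{c,u,I,v}(f)|.
\end{align*}
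The empirical versions $\widehat\Gamma$ and $\widehat\HUC$ replace $\E$ by the
average over $n$ i.i.d.\ copies of $(X,Y)$.
\end{definition}

\begin{theorem}[Finite-sample evaluation; FHT, Theorem 3.4, with $9$ in place of $16$]
\label{thm:sample}
Let $f$, $\gT$, and finite classes $\gC,\gU$ be chosen independently of the
sample, and put $N:=|\gC|\sum_{u\in\gU}|\mathcal V_{\gT}(u)|$. For each
$\delta\in(0,1)$, the bound
\[
\bigl|\widehat\HUC(f;\gC,\gU)-\HUC(f;\gC,\gU)\bigr|
\le\frac9{\sqrt n}+4\sqrt{\frac{\log(\max(1,N)/\delta)}{2n}}
\]
holds with probability at least $1-\delta$.
\end{theorem}

The difficulty lies in the first term, which controls infinitely many intervals
without a logarithmic loss. We move a threshold from left to right and record how
far the cumulative estimation error lies below its running maximum. This gap obeys
a one-step recursion, and squaring the recursion bounds its second moment.
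Appendix~\ref{app:sample} gives the proof, and Table~\ref{tab:compare} compares
both arguments with the originals.

\begin{table}[htbp]
\caption{Ingredients of the proofs.}
\label{tab:compare}
\centering\small
\begin{tabularx}{\textwidth}{@{}l*{3}{>{\raggedright\arraybackslash}X}@{}}
\toprule
& In both proofs & Only in FHT & Only here\\
\midrule
Theorem~\ref{thm:decomp}
& Additivity over children
& On-path and off-path cases; telescoping along an indexed path; extension to all nodes
& One count of nodes\\
\addlinespace
Theorem~\ref{thm:sample}
& Reduction to half-lines; McDiarmid's inequality; union bound
& Ghost sample; Rademacher signs; sorting with ties; a martingale; Doob's $L^2$ inequality
& One squared recursion on a grid, with a leave-one-out bound\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{HUC-Boost}

For each input $x$, HUC-Boost stores a positive probability vector
$(q_1,\dots,q_{d_v})$ at each internal node $v$, starting from
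$q_j=q_{v,j}(f_0(x))$ for a positive predictor $f_0$. The prediction $f_t(x)_y$ is
the product of the stored probabilities on the path to $y$. Fix $\varepsilon>0$.
As long as some candidate $(c,u,I,v)$ has $|\Gamma_{c,u,I,v}(f_t)|>\varepsilon$,
the algorithm picks any such candidate, calls its moment $\Gamma_t$, and sets
\[
\boldsymbol h(x):=c(x)\one\{\mu_u(f_t(x))\in I\}\bD_{u,v}(f_t(x)),\qquad
\Lambda_t:=\tfrac14\E\bigl[J_v(Y)\{\max_jh_j(X)-\min_jh_j(X)\}^2\bigr].
\]
It then adds $\alpha\boldsymbol h(x)$ to the logits at $v$, with
$\alpha=\Gamma_t/\Lambda_t$. That is, at $v$ alone it makes the replacement
\begin{equation}
q_j\ \longleftarrow\ \frac{q_je^{\alpha h_j(x)}}{\sum_kq_ke^{\alpha h_k(x)}}.
\label{eq:update}
\end{equation}

\begin{theorem}[Loss decrease and termination; FHT, Theorem 3.5]
\label{thm:boost}
Write $\Ll(f):=\E[-\log f(X)_Y]$ and suppose that $\Ll(f_0)<\infty$. Every update
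is well defined and lowers $\Ll$. The algorithm stops after
$T\le\lceil2\Ll(f_0)/\varepsilon^2\rceil$ updates, and
$\HUC(f_T;\gC,\gU)\le\varepsilon$.
\end{theorem}

The proof, in Appendix~\ref{app:boost}, applies Hoeffding's lemma to the
denominator of Eq.~\eqref{eq:update}.

\section{Related Work}
\label{sec:related}

The definitions, the algorithm, and the three theorems are due to FHT. An older
relative of Theorem~\ref{thm:decomp} is the leaf-average node-sum interchange
theorem of \citet{RM}, which writes the mean leaf value of a function on a tree,
minus its root value, as a sum over internal nodes. \citet{Bocherer} proves that
theorem by repeatedly merging sibling leaves, and \citet[Lemma~2.7]{HW} prove it
by telescoping along paths. The count we use instead is ordinary summation by
parts. The one-node identity that we sum, Eq.~\eqref{eq:local}, also appears in
Appendix~C.2 of FHT. There it comes after the decomposition and is deduced from
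their case lemma. We observe that it follows directly from the definitions and
then makes both the case lemma and the path unnecessary.

Estimation of calibration error over all intervals was treated by
\citet[Proposition~4.1]{Rossellini} and \citet{Hegazy}. Symmetrization followed by
Doob's inequality, the route of FHT, is the standard one for weighted threshold
processes; see also \citet[Appendix~A]{WYZ}. In the unweighted case, \citet{Reeve}
and \citet{LeBoudec} give short proofs of the sharp
Dvoretzky--Kiefer--Wolfowitz--Massart inequality, which we do not use. Our
recursion is the waiting-time recursion of \citet{Lindley}. Squaring it is the
device of \citet{Kingman}, and a similar step underlies maximal inequalities for
negatively associated sums \citep{Matula}. In those settings, independence or a
sign condition disposes of the cross term. We have neither, and bound it by the
leave-one-out comparison familiar from algorithmic stability \citep{BE}. We are
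not aware of an earlier proof of Lemma~\ref{lem:max} that combines these two
devices.

\section{Conclusion and Limitations}

The decomposition behind HUC is a count of nodes, and uniform estimation of its
terms needs only a second-moment calculation and bounded differences.

The gains differ in size. The original proof of Theorem~\ref{thm:decomp} is already
elementary, and ours removes steps while keeping the same additivity relations.
The proof of Theorem~\ref{thm:sample} changes the method. For
Theorem~\ref{thm:boost} we claim only a shorter presentation. We have not
optimized the constant $9$, and we do not revisit the further results in the
appendices of FHT, such as the sample complexity of empirical HUC-Boost.

\appendix

\section*{Guide to the Appendices}

\begin{tabularx}{\textwidth}{@{}lX@{}}
\toprule
Appendix & What is proved\\
\midrule
\textbf{\ref{app:decomp}: Decomposition}
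& Theorem~\ref{thm:decomp}, from the definitions.\\
\textbf{\ref{app:sample}: Finite-sample evaluation}
& Lemma~\ref{lem:max}, then Theorem~\ref{thm:sample}.\\
\textbf{\ref{app:boost}: HUC-Boost}
& Theorem~\ref{thm:boost}.\\
\bottomrule
\end{tabularx}

\section{Proof of the Decomposition}
\label{app:decomp}

\begin{proof}[Proof of Theorem~\ref{thm:decomp}]
Drop the fixed $u,p,y$ from the notation. Each of $J_a$, $\pi_a$, and $\pi_a\mu_a$
is a sum over the leaves in $\gY_a$, hence additive over children. This gives
$\sum_jJ_{v_j}=J_v$, $\sum_jq_{v,j}=1$, and $\sum_jq_{v,j}\mu_{v_j}=\mu_v$.
Multiplying out,
\begin{equation}
\langle\bD_v,\bR_v\rangle
=\sum_j(\mu_{v_j}-\mu_v)J_{v_j}-J_v\underbrace{\sum_jq_{v,j}(\mu_{v_j}-\mu_v)}_{=\,0}
=\sum_jJ_{v_j}\mu_{v_j}-J_v\mu_v .
\label{eq:local}
\end{equation}
Every node other than $\rho$ is a child of exactly one internal node, so
\[
\sum_{v\in V^\circ}\langle\bD_v,\bR_v\rangle
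=\sum_{a\in V\setminus\{\rho\}}J_a\mu_a-\sum_{a\in V\setminus\gY}J_a\mu_a
=\sum_{a\in\gY}J_a\mu_a-J_\rho\mu_\rho
=u(p,y)-\mu_u(p).\qedhere
\]
\end{proof}

\section{Finite-Sample Evaluation}
\label{app:sample}

\subsection{A Maximal Inequality for Intervals}

\begin{lemma}[Mean deviation over all intervals]
\label{lem:max}
Let $(s_i,A_i)_{i=1}^n$ be i.i.d.\ copies of a pair $(s,A)$ with values in
$[-1,1]^2$. For an interval $B\subseteq\mathbb R$, put
\[
\zeta_i(B):=A_i\one\{s_i\in B\}-\E[A\one\{s\in B\}],\qquad
Z(B):=\sum_{i=1}^n\zeta_i(B).
\]
Then $\E\sup_{I\in\gI}|Z(I)|\le2\sqrt{5n}$.
\end{lemma}

\begin{proof}
Let $G(t):=Z((-\infty,t])$. Fix a grid $-2=t_0<\dots<t_m=1$, and write
$B_k:=(t_{k-1},t_k]$ and $r_k:=\mathbb P(s\in B_k)$.

\paragraph{Step 1: squaring the recursion.}
The gap $W_k:=\max_{0\le j\le k}\{G(t_j)-G(t_k)\}$ satisfies $W_0=0$ and
$W_k=\max\{0,W_{k-1}-Z(B_k)\}$. Hence
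\begin{equation}
\E W_k^2\le\E W_{k-1}^2-2\,\E[W_{k-1}Z(B_k)]+\E[Z(B_k)^2].
\label{eq:square}
\end{equation}
The last term is $n\operatorname{Var}(A\one\{s\in B_k\})\le nr_k$.

\paragraph{Step 2: deleting one observation.}
Let $W^{(i)}_{k-1}$ be $W_{k-1}$ computed with $A_i$ replaced by $0$ and the
centering terms unchanged. Each quantity in the maximum moves by at most $1$, so
$|W_{k-1}-W_{k-1}^{(i)}|\le1$. Also, $W_{k-1}^{(i)}$ depends only on the other
observations, so it is independent of the centered variable $\zeta_i(B_k)$.
Therefore
\[
\bigl|\E[W_{k-1}Z(B_k)]\bigr|
=\Bigl|\sum_{i=1}^n\E\bigl[(W_{k-1}-W_{k-1}^{(i)})\,\zeta_i(B_k)\bigr]\Bigr|
\le\sum_{i=1}^n\E|\zeta_i(B_k)|\le2nr_k .
\]
Summing Eq.~\eqref{eq:square} over $k$ gives $\E W_m^2\le5n\sum_kr_k=5n$. Since
$\E G(t_m)=0$,
\[
\E\max_{0\le j\le m}G(t_j)=\E W_m\le\sqrt{5n}.
\]

\paragraph{Step 3: passing to all intervals.}
The function $G$ is right-continuous, zero for $t<-1$, and constant for $t\ge1$.
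Its maxima over the dyadic grids of $[-2,1]$ are thus nonnegative and increase to
$\sup G$, so $\E\sup G\le\sqrt{5n}$. Replacing $A$ by $-A$ gives
$\E[-\inf G]\le\sqrt{5n}$. Every $Z(I)$ is a difference of two values or left
limits of $G$, and every difference of two values is some $\pm Z(I)$. Hence
$\sup_{I\in\gI}|Z(I)|=\sup G-\inf G$, which proves the bound and shows that the
supremum is measurable.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sample}}

We use the inequality of \citet{McDiarmid} in the following form. Let $\Phi$ be a
measurable function of $n$ independent variables that changes by at most $b$ when
any one of them is changed. Then
$\mathbb P(\Phi>\E\Phi+b\sqrt{n\ell/2})\le e^{-\ell}$ for all $\ell>0$.

\begin{proof}
If $N=0$, both HUC errors vanish. Otherwise fix one of the $N$ triples $(c,u,v)$
and take
\[
s:=\mu_u(P),\qquad A:=\tfrac12c(X)\langle\bD_{u,v}(P),\bR_v(P,Y)\rangle .
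\]
Subtree means lie in $[-1,1]$ and $\sum_jJ_{v_j}=J_v\le1$, so
Eq.~\eqref{eq:local} gives $|A|\le1$. By Lemma~\ref{lem:max},
\[
\Phi_{c,u,v}:=\sup_{I\in\gI}\bigl|\widehat\Gamma_{c,u,I,v}(f)-\Gamma_{c,u,I,v}(f)\bigr|
=\frac2n\sup_{I\in\gI}|Z(I)|
\]
has mean at most $4\sqrt{5/n}<9/\sqrt n$. Changing one observation changes it by at
most $4/n$. Apply McDiarmid's inequality with $b=4/n$ and $\ell=\log(N/\delta)$,
and take a union bound over the triples. With probability at least $1-\delta$,
\[
\bigl|\widehat\HUC(f;\gC,\gU)-\HUC(f;\gC,\gU)\bigr|
\le\max_{c,u,v}\Phi_{c,u,v}
\le\frac9{\sqrt n}+4\sqrt{\frac{\log(N/\delta)}{2n}} .\qedhere
\]
\end{proof}

\section{Proof for HUC-Boost}
\label{app:boost}

The lemma of \citet{Hoeffding} states that a random variable $H\in[a,b]$ satisfies
$\log\E e^{\alpha H}\le\alpha\E H+\alpha^2(b-a)^2/8$ for all real $\alpha$. It
follows from Taylor's theorem, because the second derivative of the left side is
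the variance of a law on $[a,b]$ and so is at most $(b-a)^2/4$. This is the
curvature calculation that FHT carry out for the log loss.

\begin{proof}[Proof of Theorem~\ref{thm:boost}]
We first check that the stored vectors are the branch probabilities of $f_t(x)$.
Let $w_a$ be the product of the stored probabilities from the root to $a$. Then
$w_v=\sum_jw_{v_j}$, so induction from the leaves gives $w_a=\pi_a(f_t(x))$. Thus
$f_t(x)$ is positive, has total mass $w_\rho=1$, and has branch probabilities
$w_{v_j}/w_v$, as required. At $t=0$ the products telescope to the given $f_0(x)$.

Suppose that $\Ll(f_t)<\infty$ and that $(c,u,I,v)$ is selected. For any real
$\alpha$, let $f^\alpha$ be the result of Eq.~\eqref{eq:update}. Only the factor at
$v$ changes in each product, so Hoeffding's lemma gives, with $h_j=h_j(x)$,
\begin{align*}
\log\frac{f_t(x)_y}{f^\alpha(x)_y}
&=J_v(y)\log\sum_jq_je^{\alpha h_j}-\alpha\sum_jJ_{v_j}(y)h_j\\
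&\le-\alpha\langle\boldsymbol h(x),\bR_v(f_t(x),y)\rangle
+\frac{\alpha^2}8J_v(y)\{\max_jh_j-\min_jh_j\}^2 .
\end{align*}
Taking expectations,
\[
0\le\Ll(f^\alpha)\le\Ll(f_t)-\alpha\Gamma_t+\tfrac12\alpha^2\Lambda_t
\qquad\text{for all }\alpha\in\mathbb R .
\]
Since $\Gamma_t\ne0$, this forces $\Lambda_t>0$. Also $\Lambda_t\le1$, because
$|h_j-h_k|\le|\mu_{u,v_j}-\mu_{u,v_k}|\le2$. The choice $\alpha=\Gamma_t/\Lambda_t$
therefore lowers the loss by at least $\Gamma_t^2/(2\Lambda_t)>\varepsilon^2/2$.
The loss is nonnegative, so there are at most $2\Ll(f_0)/\varepsilon^2$ updates.
The stopping rule then gives $\HUC(f_T;\gC,\gU)\le\varepsilon$.
\end{proof}

\end{document}
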